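\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\boldsymbol{\Sigma}}
\newcommand{\hM}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\hop}{\mathrm{H}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PDH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mV}{\mathcal{V}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\begin{document}

\title{A short proof of existence and uniqueness for\\
regularized $M$-estimators of scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
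\maketitle

\begin{abstract}
This paper gives a short proof of the existence and uniqueness theorems of
Ollila and Tyler (2014) for regularized $M$-estimators of scatter. The
difficult case is the regularized Tyler's $M$-estimator, which exists only
when no subspace holds too many observations. Its existence is usually
derived from the behavior of a cost function at the boundary of the positive
definite cone. We avoid that analysis. When the fixed-point algorithm is
started at the ridge term, the precision matrices decrease to a limit, and one
trace inequality shows that a nonzero kernel of this limit would hold too many
observations. The same trace formula gives the converse, and Jensen's
inequality shows that any solution is the unique minimizer of the cost. The
proof uses only elementary matrix analysis, applies to real and complex data,
and does not require the sample to be in general position.
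\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} detection, beamforming and classification all depend
on an estimate of an inverse covariance matrix. Often this estimate must be
formed from a heavy-tailed sample $\z_1,\ldots,\z_n\in\C^p$ with $n$ close to
or below $p$. The $M$-estimators of Maronna \cite{maronna} and Tyler
\cite{tyler} protect against heavy tails, but they need at least $p$
observations. Ollila and Tyler \cite{ot} removed this restriction by adding
the penalty $\alpha\tr(\M^{-1})$ to the cost function.

Their main result says when the penalized cost has a unique minimizer. For a
loss that is bounded below, no condition on the sample is needed
\cite[Theorem~1]{ot}. For Tyler's logarithmic loss, a strict bound on the
number of observations in each subspace is sufficient, and the corresponding
weak bound is necessary \cite[Theorem~3]{ot}. Sun, Babu and Palomar \cite{sbp}
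obtained the same sufficient condition for real data and showed that the
strict bound is also necessary. Pascal, Chitour and Quek \cite{pcq} had
treated samples in general position.

Most of the work in these proofs goes into existence for Tyler's loss. In
\cite{ot} and \cite{sbp} the cost is shown to diverge at the boundary of the
positive definite cone, by the method of Kent and Tyler \cite{kt}. The proof
in \cite{ot} separates scale from shape, passes to a subsequence with
convergent eigenvectors, sorts the observations along the resulting chain of
subspaces, and then balances eigenvalues that vanish at different
rates.\footnote{In the May 2014 version of \cite{ot}, whose numbering we use,
the last step takes the coefficient of each vanishing log-eigenvalue to be
negative. The hypothesis only makes the tail sums of these coefficients
negative, so a summation by parts is needed as well.} D\"umbgen and Tyler
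\cite{dt} derive existence from a general theory of geodesic coercivity; see
\cite{yt} for recent results in that direction.

Here existence is proved without using the cost function. An increasing
sequence of iterates singles out one subspace, and a trace inequality for that
subspace completes the argument. There are no subsequences, chains of
subspaces or eigenvalue rates to control. This step is the contribution of the
paper, and we are not aware of an earlier proof along these lines.

Several ingredients are known. Constructing a scatter estimator by iteration,
and excluding degeneracy by counting observations in a subspace, are classical
ideas \cite{maronna,tyler}. Monotonicity of the diagonally loaded map was used
to prove convergence in \cite{cwh} and \cite{ot}. Our proof of necessity is
the projection argument of \cite[Proposition~9]{sbp}. Lemma~\ref{lem:min} is
the tangent-line form of the geodesic convexity studied in
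\cite{wiesel,zwg,ot,dt}, which we derive directly from Jensen's inequality.
None of the results of these papers is assumed.

Section~\ref{sec:prelim} defines the estimators. Section~\ref{sec:uniq} proves
uniqueness and settles the losses that are bounded below.
Section~\ref{sec:tyler} contains the main argument. The Appendix adds a brief
proof that the algorithm converges from any starting point.

{\it Notations:} $\PDH(p)$ is the set of positive definite Hermitian
$p\times p$ matrices, $|\A|$ is the determinant, and
$\|\A\|^2=\tr(\A^\hop\A)$ for a matrix or vector $\A$. We write $\A\le\B$ when
$\B-\A$ is positive semi-definite. Recall that inversion reverses this order
on $\PDH(p)$, and that a decreasing sequence of positive semi-definite
matrices converges, since its quadratic forms do. For real data, replace
$\C^p$ by $\R^p$ and Hermitian by symmetric throughout.

\section{Preliminaries}\label{sec:prelim}

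\subsection{Regularized $M$-estimators of scatter}

Fix $\alpha>0$ and $\beta\ge0$. For $\M\in\PDH(p)$, write $\K=\M^{-1}$ for the
{\sl precision matrix}. The {\sl penalized cost function} of \cite{ot} is
\begin{equation}\label{eq:cost}
\mL(\M)=\frac{\beta}{n}\sum_{i=1}^n\rho(\z_i^\hop\K\z_i)
-\ln|\K|+\alpha\tr(\K).
\end{equation}
As in \cite{ot}, the loss $\rho$ is always subject to the following condition,
which implies that it is continuous.

\begin{condition}\label{cond:rho}
The function $r(x)=\rho(e^x)$ is nondecreasing and convex on $\R$.
\end{condition}

When $\rho$ is differentiable, put $u=\rho'$. The {\sl regularized
$M$-estimating equation} is then
\begin{equation}\label{eq:est}
\M=G(\M)\equiv\alpha\I
+\frac{\beta}{n}\sum_{i=1}^n u(\z_i^\hop\K\z_i)\,\z_i\z_i^\hop,
\end{equation}
and the {\sl fixed-point algorithm} is $\M_{k+1}=G(\M_k)$.

We take every $\z_i$ to be nonzero. For Tyler's loss this is the convention of
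\cite{ot}. For a loss that is bounded below, a zero observation contributes a
constant to \eqref{eq:cost} and nothing to \eqref{eq:est}, so it can be left
out of both sums.

\subsection{Whitening}

Given $\M\in\PDH(p)$, define positive numbers $t_i$ and unit vectors $\bv_i$
by
\[
t_i=\z_i^\hop\K\z_i,\qquad \bv_i=\K^{1/2}\z_i/\sqrt{t_i}.
\]
In these terms the definition of $G$ reads
\begin{equation}\label{eq:white}
\K^{1/2}G(\M)\K^{1/2}
=\alpha\K+\frac{\beta}{n}\sum_{i=1}^n t_iu(t_i)\,\bv_i\bv_i^\hop .
\end{equation}

\section{Uniqueness and Jensen's inequality}\label{sec:uniq}

This section shows that minimizing \eqref{eq:cost} and solving \eqref{eq:est}
are the same problem, and that it has at most one solution. To include losses
that are not differentiable, we use the one-sided derivative
$r'(x;a)=\lim_{s\downarrow0}\{r(x+sa)-r(x)\}/s$. Since $r$ is convex, this
limit exists and $r(x+a)\ge r(x)+r'(x;a)$.

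\begin{lemma}\label{lem:min}
The cost \eqref{eq:cost} has at most one minimizer in $\PDH(p)$. If $\rho$ is
differentiable, then $\M\in\PDH(p)$ is a minimizer if and only if it solves
\eqref{eq:est}.
\end{lemma}

\begin{proof}
Fix $\M\in\PDH(p)$. For Hermitian $\A$, put $a_i=\bv_i^\hop\A\bv_i$. Replacing
$\K$ by $\K^{1/2}(\I+s\A)\K^{1/2}$ turns $t_i$ into $t_i(1+sa_i)$, so the cost
has right derivative
\[
D(\A)=\frac{\beta}{n}\sum_{i=1}^n r'(\ln t_i;a_i)-\tr(\A)+\alpha\tr(\K\A)
\]
at $s=0$. Any $\tilde\M\ne\M$ in $\PDH(p)$ has a precision matrix of the form
$\tilde\K=\K^{1/2}e^{\A}\K^{1/2}$ with $\A\ne\0$ Hermitian. Jensen's
inequality, applied in an eigenbasis of $\A$, gives
$\bv_i^\hop e^{\A}\bv_i\ge e^{a_i}$. Hence, by Condition~\ref{cond:rho},
\[
\rho(\z_i^\hop\tilde\K\z_i)\ge r(\ln t_i+a_i)\ge\rho(t_i)+r'(\ln t_i;a_i).
\]
Also $\ln|\tilde\K|=\ln|\K|+\tr(\A)$ and $\tr(\tilde\K)=\tr(\K e^{\A})$, so
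\begin{align}
\mL(\tilde\M)-\mL(\M)&\ge D(\A)+\alpha\tr\{\K(e^{\A}-\I-\A)\}\notag\\
&>D(\A).\label{eq:tangent}
\end{align}
The last step holds because $\K$ is positive definite and $e^x>1+x$ for
$x\ne0$.

If $\M$ is a minimizer, then $D(\A)\ge0$ for all $\A$. Conversely, if
$D(\A)\ge0$ for all $\A$, then \eqref{eq:tangent} makes $\M$ the only
minimizer. For differentiable $\rho$ we have $r'(\ln t;a)=tu(t)a$, and
\eqref{eq:white} gives
\[
D(\A)=\tr\big[\A\{\K^{1/2}G(\M)\K^{1/2}-\I\}\big].
\]
This is nonnegative for all $\A$ exactly when $G(\M)=\M$.
\end{proof}

Only existence remains. For a loss that is bounded below it is immediate, by
the same observation as in \cite{ot}.

\begin{theorem}[{\cite[Theorem~1]{ot}}]\label{thm:bounded}
Let $\rho$ satisfy Condition~\ref{cond:rho} and be bounded below. Then for
every sample, \eqref{eq:cost} has exactly one minimizer in $\PDH(p)$. For
differentiable $\rho$, it is the only solution of \eqref{eq:est} in $\PDH(p)$.
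\end{theorem}

\begin{proof}
Let $\kappa_1,\ldots,\kappa_p$ be the eigenvalues of $\K$. Then
$\mL(\M)\ge C+\sum_j(\alpha\kappa_j-\ln\kappa_j)$ for a constant $C$. Each
summand is bounded below and tends to $\infty$ as $\kappa_j\to0$ or
$\kappa_j\to\infty$. So the continuous function $\mL$ has compact sublevel
sets and attains its minimum. Lemma~\ref{lem:min} gives the rest.
\end{proof}

\section{Regularized Tyler's $M$-estimator}\label{sec:tyler}

Tyler's loss $\rho(t)=p\ln t$ satisfies Condition~\ref{cond:rho}, but it is
unbounded below. With $c=p\beta/n$, the map in \eqref{eq:est} becomes
\begin{equation}\label{eq:tylG}
G(\M)=\alpha\I+c\sum_{i=1}^n\frac{\z_i\z_i^\hop}{\z_i^\hop\M^{-1}\z_i}.
\end{equation}
Let $N(\mV)=\#\{i:\z_i\in\mV\}$.

\begin{condition}\label{cond:sub}
Every nonzero subspace $\mV\subseteq\C^p$ satisfies $c\,N(\mV)<\dim\mV$.
\end{condition}

For $\mV=\C^p$ the inequality says that $\beta<1$. For proper subspaces it is
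Condition~A of \cite{ot}.

Both halves of the main theorem come from one formula. Multiply
\eqref{eq:white} by an orthogonal projection $\Pj$ and take the trace. Since
$tu(t)=p$, the result is
\begin{equation}\label{eq:trace}
\tr\{\Pj\K^{1/2}G(\M)\K^{1/2}\}
=\alpha\tr(\Pj\K)+c\sum_{i=1}^n\|\Pj\bv_i\|^2 .
\end{equation}

\begin{theorem}\label{thm:tyler}
Let $\rho(t)=p\ln t$, $\alpha>0$ and $\beta\ge0$.
\begin{itemize}
\item[a)] Under Condition~\ref{cond:sub}, equation \eqref{eq:est} has exactly
one solution in $\PDH(p)$, and this solution is the only minimizer of
\eqref{eq:cost}.
\item[b)] If Condition~\ref{cond:sub} fails, then $\PDH(p)$ contains neither a
solution of \eqref{eq:est} nor a minimizer of \eqref{eq:cost}.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}, it suffices to show that $G$ has a fixed point in
$\PDH(p)$ if and only if Condition~\ref{cond:sub} holds.

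a) Let $\M_0=\alpha\I$ and $\M_{k+1}=G(\M_k)$. Increasing $\M$ decreases the
denominators in \eqref{eq:tylG}, so $G$ preserves order. Since $\M_1\ge\M_0$,
induction gives $\M_{k+1}\ge\M_k$ for all $k$. The precision matrices
$\K_k=\M_k^{-1}$ therefore decrease to a positive semi-definite limit
$\K_\infty$. Let $\mV$ be the kernel of $\K_\infty$ and $\Pj$ the orthogonal
projection onto $\mV$. Then
\[
\varepsilon_k\equiv\|\Pj\K_k^{1/2}\|^2=\tr(\Pj\K_k)\to0 .
\]
The inequality $G(\M_k)\ge\M_k$ says that $\K_k^{1/2}G(\M_k)\K_k^{1/2}\ge\I$,
so \eqref{eq:trace} gives
\begin{equation}\label{eq:key}
\dim\mV\le\alpha\varepsilon_k
+c\sum_{i=1}^n\frac{\|\Pj\K_k^{1/2}\z_i\|^2}{\|\K_k^{1/2}\z_i\|^2}.
\end{equation}
Each fraction is at most $1$. If $\z_i\notin\mV$, the fraction tends to $0$,
because its numerator is at most $\varepsilon_k\|\z_i\|^2$ and its denominator
is at least $\z_i^\hop\K_\infty\z_i>0$. Letting $k\to\infty$ in
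\eqref{eq:key}, we obtain
\begin{equation}\label{eq:witness}
\dim\mV\le c\,N(\mV).
\end{equation}
Condition~\ref{cond:sub} now forces $\mV=\{\0\}$. Thus $\M_k$ converges to
$\K_\infty^{-1}\in\PDH(p)$, which is a fixed point because $G$ is continuous.

b) Suppose that $G(\M)=\M$, and let $\mV$ be any nonzero subspace. Take $\Pj$
to be the orthogonal projection onto $\K^{1/2}\mV$. The left side of
\eqref{eq:trace} equals $\tr(\Pj)=\dim\mV$. On the right side,
$\alpha\tr(\Pj\K)>0$, and $\|\Pj\bv_i\|=1$ whenever $\z_i\in\mV$. Hence
$\dim\mV>c\,N(\mV)$, so Condition~\ref{cond:sub} holds.
\end{proof}

Theorem~\ref{thm:tyler} contains both of the existence theorems of \cite{ot}
for Tyler's loss. Part a) is their Theorem~3a). It also gives their Theorem~2,
which covers every sample when $\beta<1/p$, since then
$c\,N(\mV)\le p\beta<1$. Their Theorem~3b) asserts nonexistence when
$c\,N(\mV)>\dim\mV$ for some proper subspace, that is, when their Condition~B
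fails. Part b) covers this case and also the case of equality, in agreement
with \cite{sbp}.

The derivation of \eqref{eq:witness} did not use Condition~\ref{cond:sub}. If
the estimator does not exist, then $\K_\infty$ must be singular, and its
kernel is a subspace that violates the condition. For example, take $p=2$,
$n=1$ and $\z_1=(1,0)^\top$. Then $c=2\beta$ and
\[
\M_k=\alpha\,\mathrm{diag}(1+c+\cdots+c^k,\;1).
\]
The iterates converge for $c<1$. For $c\ge1$ the kernel of $\K_\infty$ is the
line through $\z_1$. The unregularized Tyler iteration is also known to detect
an overloaded subspace, under additional assumptions on the sample
\cite{zhang,lz}.

\section{Conclusions}

The existence and uniqueness theorems of Ollila and Tyler were proved in full
from Jensen's inequality and one trace formula. The simplification comes from
the ridge term, which makes the iteration started at $\alpha\I$ monotone. The
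precision matrices then converge for every sample, and the subspace condition
has to be invoked only once, for the kernel of their limit.

\appendix[Convergence of the algorithm]

The following statement is not used above. It recovers the convergence result
in the Appendix of \cite{ot}, with a rate. The first inequality in
\eqref{eq:scale} below appears there. Linear convergence of regularized Tyler
iterations has been studied in \cite{gln,cederberg}.

\begin{proposition}
Let $\rho$ be differentiable and satisfy Condition~\ref{cond:rho}, with $u$
nonincreasing. Suppose that $\hM\in\PDH(p)$ solves \eqref{eq:est}, and put
$\theta=1-\alpha/\lambda_{\max}(\hM)\in[0,1)$. Given any $\M_0\in\PDH(p)$,
choose $0\le a<1$ and $b\ge0$ with $(1-a)\hM\le\M_0\le(1+b)\hM$. Then the
iterates $\M_{k+1}=G(\M_k)$ satisfy
\[
(1-a\theta^k)\hM\le\M_k\le(1+b\theta^k)\hM,\qquad k\ge0.
\]
\end{proposition}

\begin{proof}
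Since $tu(t)=r'(\ln t)$ is nondecreasing, $u(t/s)\le s\,u(t)$ for $s\ge1$.
Together with $\hM-\alpha\I\le\theta\hM$, this gives
\begin{equation}\label{eq:scale}
G(s\hM)\le\hM+(s-1)(\hM-\alpha\I)\le\{1+(s-1)\theta\}\hM .
\end{equation}
For $0<s\le1$ we have $u(t/s)\ge s\,u(t)$, and both inequalities in
\eqref{eq:scale} are reversed. The map $G$ preserves order because $u$ is
nonincreasing, so the claim follows by induction on $k$.
\end{proof}

\end{document}
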